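\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage{parskip}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\E}{\mathcal E}
\newcommand{\D}{\mathcal D}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\clco}{clco}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\sgn}{sgn}

\title{\bfseries Nearly First-Order Lipschitz Regularization of Differential
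Inclusions Governed by Maximally Monotone Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines, up to a logarithmic factor, how accurately a differential
inclusion governed by a maximally monotone operator in $\R^n$ can be reproduced by an
autonomous vector field with Lipschitz constant $L$. For solutions of bounded speed on
$[0,T]$, the Yosida approximation and the Steiner selection of the usual Lipschitz outer
approximation both have worst-case error of order $\sqrt{T/L}$. We construct a different
selection whose error, for all initial conditions at once, is $O(L^{-1}\log^5(e+LT))$
times the usual Gronwall factor. No $L$-Lipschitz field can achieve $o(L^{-1})$ in
general. For nonexpansive dynamics on a compact set with pointwise asymptotically stable
equilibria, a variant of the construction has exactly the same equilibria, keeps them
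pointwise asymptotically stable, and satisfies the estimate for all times, with $T$ a
settling time. The proof combines averaging against an almost invariant measure with a
Korn-type inequality that holds for arbitrary measures.
\end{abstract}

\section{Introduction}

Nonsmooth dynamical systems are often studied through Lipschitz substitutes, and it
matters how much of the dynamics such a substitute can retain. Let
$A:\R^n\rightrightarrows\R^n$ be maximally monotone, put $C:=\cl(\dom A)$, and let
$f:C\to\R^n$ be Lipschitz. We are concerned with the system
\begin{equation}\label{DI}
\dot x(t)\in f(x(t))-A(x(t))\quad\text{a.e. }t\ge0,\qquad x(0)=x_0\in C.
\tag{$\mathcal{DI}$}
\end{equation}
In \cite{STD}, Saoud, Th\'era and Dao study \emph{pointwise asymptotic stability}
$(\mathbf{PAS})$ for \eqref{DI}. They write $A=\clco A_0+N_C$, where $A_0(x)$ collects the
limits of $A$ along points of single-valuedness, and assume that $\clco A_0$ is uniformly
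bounded. They then enclose $\clco A_0$ in a Lipschitz set-valued mapping and take its
Steiner point $\psi$. This leads to the regularized inclusion
\begin{equation}\label{RI}
\dot y(t)\in v(y(t))-N_C(y(t))\quad\text{a.e. }t\ge0,\qquad y(0)=x_0,
\tag{$\mathcal{RI}$}
\end{equation}
with the Lipschitz field $v=f-\psi$. In \cite{STD} this one fixed system stands in for
\eqref{DI}, and the trajectories of the two systems are deliberately not compared. The
following question is left aside there.

\begin{quote}
\emph{Given a Lipschitz constant $L$, how close to \eqref{DI} can a system \eqref{RI} be?
Is the Steiner point the right selection, and can the equilibria and their stability be
kept?}
\end{quote}

The classical regularizations have order one half. For $f=0$, the Yosida approximation
with Lipschitz constant $L$ has error $O(\beta\sqrt{T/L})$ on $[0,T]$ along solutions of
speed at most $\beta$; see the proof of \cite[Theorem~3.1]{Brezis}. If in addition $A$ is
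bounded by $\beta$, then any selection $\psi(y)\in\clco A(\B(y,r))$ gives
$\frac{d}{dt}\|y-x\|^2\le4\beta r$. This covers mollifications and Steiner selections,
for which $L$ is of order $\beta/r$, and it leads to the same rate. For both the Yosida
approximation and the Steiner selection the rate is attained; see
Section~\ref{sec:appl}. The square root is also familiar from the stability and
discretization theory of one-sided Lipschitz and monotone inclusions \cite{DF,BS}. It
appears again in the recent estimates of Cao and Saoud \cite{CS} for a catching-up scheme
based on the decomposition above.

First-order estimates are known under additional structure. For the implicit Euler scheme
they hold for subdifferentials \cite{Rulla,NSV} and for Lipschitz perturbations of normal
cones \cite{BS}. Closest to our question, the results of \cite{STG} and
\cite[Theorem~5]{SG} show that if $f=0$ and $A$ is the subdifferential of a maximum of
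finitely many affine functions, then every selection of $\clco A(\B(\cdot,r))$ has error
$O(r)$, uniformly in time. The constant depends on $A$, and the underlying sensitivity
property is shown in \cite{SG} to fail for general convex functions. To our knowledge, no
Lipschitz regularization of order greater than one half was known for general maximally
monotone operators.

Our approach has two steps. First, we average velocities against a measure that is almost
invariant under the flow. Such a measure gives a large weight to the places where
trajectories accumulate, for instance sliding surfaces. Mollifying a velocity against a
density is a standard device for the continuity equation \cite[Section~8.1]{AGS}. Second,
we correct this average by a truncated infinitesimal rotation and a restoring term. The
error that remains is bounded by the rate at which nearby trajectories approach each
other, and a Lyapunov function shows that the total effect over $[0,T]$ is only
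polylogarithmic.

\textbf{Contribution and novelty.}
We prove that the optimal order of Lipschitz regularization is one, up to logarithms, in
every finite dimension and with no gradient, polyhedral or piecewise smooth structure. The
rate is achieved by a selection of the convexified right-hand side. In the nonexpansive
case the factor $\sqrt T$ is replaced by a power of $\log T$, and a modified field
preserves the equilibrium set and $\mathbf{PAS}$. These are existence results. The field
is built from the flow of \eqref{DI}, it depends on $f$ and on $T$, and $\psi=f-v$ need
not be monotone. From \cite{STD} we use only the setting.

Section~\ref{sec:not} fixes the notation and the assumptions, and Section~\ref{sec:main}
states the results. Section~\ref{sec:ingr} contains the Korn-type inequality, the
construction of the selection and the Lyapunov estimate. The proofs are completed in
Section~\ref{sec:proofs}. Section~\ref{sec:appl} compares the results with the Steiner and
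Yosida regularizations, and Section~\ref{sec:concl} lists what remains open.

\section{Notation and Preliminaries}\label{sec:not}

We write $\B(x,r)$ for the closed Euclidean ball and $\B:=\B(0,1)$. The symbols $\clco$,
$\mathbf d(\cdot;S)$, $\proj_S$ and $N_S$ denote the closed convex hull, the distance to
$S$, the projection onto $S$ and the normal cone of convex analysis. We put
$\sat:=\proj_{[-1,1]}$ and $\nu[\phi]:=\int\phi\,d\nu$. \emph{The letter $c$ denotes
positive constants that depend only on $n$} and may change from line to line.

We use the following facts from \cite[Chapter~III]{Brezis}. The set $C$ is convex. For each
$x_0\in C$, problem \eqref{DI} has a unique locally absolutely continuous solution
$t\mapsto S_tx_0$, and $S_{t+s}=S_tS_s$. Its velocity is, almost everywhere, the element of
least norm of $(f-A)(S_tx_0)$. The same facts apply to \eqref{RI} when $v$ is Lipschitz. In
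particular, solutions of \eqref{RI} have speed at most $\sup_C\|v\|$.

Throughout, $\omega\ge0$ and $\beta>0$ are numbers such that, for all $x,x'\in C$ and
$t\ge0$,
\begin{align}
\|S_tx-S_tx'\|&\le e^{\omega t}\|x-x'\|,\label{H1}\tag{$\mathcal H1$}\\
\|S_tx-x\|&\le\beta t.\label{H2}\tag{$\mathcal H2$}
\end{align}
Condition \eqref{H1} always holds with $\omega$ the Lipschitz constant of $f$. It holds with
$\omega=0$ when $A-f$ is monotone. In the setting of \cite{STD}, where $\dom A$ has nonempty
interior and $\clco A_0(x)\subseteq b\B$ on $C$, condition \eqref{H2} holds with
$\beta=b+\sup_C\|f\|$ whenever $f$ is bounded. This follows from the least norm property
and the identity $A=\clco A_0+N_C$ of \cite[Theorem~12.67]{RW}.

The equilibria of \eqref{DI} form the set $\E:=\{x\in C:f(x)\in A(x)\}$. If $\omega=0$, then
$\E$ is closed and convex, being the common fixed point set of nonexpansive self-maps of
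$C$, and $\mathbf d(\cdot;\E)$ is nonincreasing along solutions.

\begin{definition}
A nonempty set $\mathcal Z$ of equilibria is $\mathbf{PAS}$ if each of its points is
Lyapunov stable and, for some $\eta>0$, each solution starting within distance $\eta$ of
$\mathcal Z$ converges to a point of $\mathcal Z$.
\end{definition}

Two classical results will be needed.

\begin{theorem}[John \cite{John}]\label{john}
If $K\subset\R^n$ is nonempty, compact, convex and $K=-K$, then there is an ellipsoid $K_0$
centered at $0$, in the linear span of $K$, with $K_0\subseteq K\subseteq\sqrt n\,K_0$.
\end{theorem}

\begin{theorem}[Markov's inequality {\cite[Chapter~4]{DL}}]\label{markov}
A real polynomial $Q$ of degree at most $k$ satisfies
$|Q'(0)|\le(2k^2/t_0)\max_{[0,t_0]}|Q|$ for every $t_0>0$.
\end{theorem}

\section{Main Results}\label{sec:main}

Given $L,T>0$, we set
\[
\Lambda:=\log(e+LT).
\]
The first theorem provides one Lipschitz field that follows all the solutions of
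\eqref{DI}.

\begin{theorem}[Nearly first-order selection]\label{thm:main}
Assume \eqref{H1} and \eqref{H2}. For all $L,T>0$ there is an $L$-Lipschitz mapping
$v:C\to\beta\B$ with the following properties.
\begin{enumerate}[(i)]
\item For every $y\in C$ one has $v(y)\in\clco\,(f-A)\big(C\cap\B(y,r)\big)$, where
$r=c\,\beta\Lambda^4/L$.
\item For every $x_0\in C$, the solution of \eqref{RI} satisfies
\[
\|y(t)-S_tx_0\|\le c\,\frac{\beta\Lambda^5}{L}\,e^{\omega t}\qquad\text{for all }t\in[0,T].
\]
\end{enumerate}
\end{theorem}

When $\omega=0$, this bound tends to zero as $L\to\infty$ as long as $\log T=o(L^{1/5})$.
The classical bound requires $T=o(L)$. The next theorem removes the time restriction for
systems that settle down.

\begin{theorem}[Preservation of pointwise asymptotic stability]\label{thm:pas}
Assume \eqref{H1} with $\omega=0$, \eqref{H2}, and $\E\neq\varnothing$. Let $L,T>0$ be such
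that
\begin{equation}\label{settle}
\mathbf d(S_Tx;\E)\le\beta/L\qquad\text{for all }x\in C.
\end{equation}
Then there is an $L$-Lipschitz mapping $v:C\to3\beta\B$ with the following properties.
\begin{enumerate}[(i)]
\item The equilibrium set of \eqref{RI} is exactly $\E$. It is $\mathbf{PAS}$ for
\eqref{RI}, and every solution of \eqref{RI} converges to a point of $\E$.
\item For every $x_0\in C$ one has
$\displaystyle\sup_{t\ge0}\|y(t)-S_tx_0\|\le c\,\beta\Lambda^5/L$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:settle}
Let $\omega=0$. If $C$ is compact and $\E$ is $\mathbf{PAS}$ for \eqref{DI}, then for every
$L$ condition \eqref{settle} holds for some $T$. Indeed, let $z$ be a cluster point of a
solution as $t\to\infty$, and let $\bar x\in\E$. Both $\|S_tz-\bar x\|$ and
$\mathbf d(S_tz;\E)$ are constant in $t$. Nonexpansiveness then forces
$S_t(\bar x+s(z-\bar x))=\bar x+s(S_tz-\bar x)$ for $s\in[0,1]$. The left side converges
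for small $s>0$. So $S_tz$ converges, necessarily to an equilibrium, and hence $z\in\E$.
Dini's theorem now gives \eqref{settle}. If $C$ is unbounded, one can first add to $A$ the
normal cone of a ball centered at an equilibrium. This does not change the solutions
starting in that ball.
\end{remark}

The order in Theorem~\ref{thm:main} cannot be raised.

\begin{proposition}[Lower bound]\label{prop:lower}
Let $f=0$, let $A$ be the subdifferential of $x\mapsto\beta|x_1|$ on $\R^n$, and let
$LT\ge2$. There is $x_0$ such that, for every $L$-Lipschitz $v$, the solution of
\eqref{RI} satisfies $\max_{[0,T]}\|y(t)-S_tx_0\|\ge\beta/(7L)$.
\end{proposition}

\begin{remark}[Unbounded operators]
Theorem~\ref{thm:main} applies wherever the Yosida estimate does in $\R^n$. Let $f=0$, let
$A$ be any maximally monotone operator, and suppose that $\mathbf d(0;A(x_0))<\beta$. The
operator $(A^{-1}+N_{\beta\B})^{-1}$ is then maximally monotone with range in $\beta\B$, so
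it has full domain and satisfies \eqref{H2}. Its graph contains all the pairs $(x,a)$ with
$a\in A(x)\cap\beta\B$. Since speed is nonincreasing, it generates the same solution from
$x_0$ as $A$. Thus one $L$-Lipschitz differential equation on $\R^n$ follows, with error
$c\beta\Lambda^5/L$ on $[0,T]$, all solutions of $\dot x\in-A(x)$ with initial speed less
than $\beta$.
\end{remark}

Two ingredients enter the proofs. Lemmas~\ref{lem:korn} and~\ref{lem:local} show that an
almost monotone family of positions and velocities is close, in mean, to an infinitesimal
rigid motion, and they turn this fact into a Lipschitz field.
Proposition~\ref{prop:lyap} shows that an inequality in mean is enough to control the
distance between a solution of \eqref{RI} and a solution of \eqref{DI}.

\section{Analytical Ingredients for the Main Results}\label{sec:ingr}

\subsection{Structure of Almost Monotone Families}

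No dynamics is involved in this subsection. Let $\nu$ be a Borel probability measure on a
compact set $Z\subset\R^n$. Let $m:Z\to\R^n$, $p:Z\to\B$ and $\sigma:Z\to[0,\infty)$ be
continuous. They represent a position, a velocity and a defect of monotonicity. Put
$X:=m-\nu[m]$ and $P:=p-\nu[p]$. We assume that, for some $B\ge1$ and $\varepsilon>0$,
\begin{align}
D(z,z'):=\sigma(z)+\sigma(z')-\ip{p(z)-p(z')}{m(z)-m(z')}&\ge0
&&(z,z'\in Z),\label{mono}\\
\nu\big[|\ip\zeta p|\big]\le B\big(\nu\big[|\ip\zeta X|\big]&+\varepsilon\|\zeta\|\big)
&&(\zeta\in\R^n).\label{bern}
\end{align}
The \emph{dissipation} of $\nu$ is $\D(\nu):=\frac12\iint D\,d\nu\,d\nu\ge0$. With
$\alpha:=\sigma-\ip PX$ we have
\[
D(z,z')=\alpha(z)+\alpha(z')+\ip{P(z)}{X(z')}+\ip{P(z')}{X(z)} .
\]
Integration in both variables gives $\nu[\alpha]=\D(\nu)$. Integration in $z'$ alone gives
$\alpha+\D(\nu)\ge0$, and therefore $\nu[|\alpha|]\le3\D(\nu)$. It follows that
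\begin{gather}
\nu[\ip PX]=\nu[\sigma]-\D(\nu),\qquad
\nu\big[|\ip PX|\big]\le\nu[\sigma]+3\D(\nu),\label{diag}\\
\iint\big|\ip{P(z)}{X(z')}+\ip{P(z')}{X(z)}\big|\,d\nu(z)\,d\nu(z')\le8\D(\nu).\label{cross}
\end{gather}
These relations use only \eqref{mono}. They hold for every probability measure on $Z$, once
$m$ and $p$ are centered with respect to it.

A monotone field has bounded deformation, because its symmetric gradient is controlled by
its divergence; see, e.g., \cite[Lemma~2.1]{LS}. The next lemma is a counterpart of the
resulting Korn--Poincar\'e inequality, with a constant that does not depend on the measure.

\begin{lemma}[Korn-type inequality]\label{lem:korn}
Let $K_P:=\{\nu[\phi P]:\phi\text{ Borel},\ |\phi|\le1\}$. There are dual bases $(\xi_i)$ and
$(\xi_i^*)$ of $\R^n$, numbers $\lambda_i\ge0$ and a skew-symmetric matrix $(\Omega_{ij})$
such that, with $X_i:=\ip{\xi_i^*}X$ and $P_i:=\ip{\xi_i}P$,
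\begin{enumerate}[(i)]
\item $\nu[|X_i|]\le\sqrt n$ and $\nu[|P_i|]\le\sqrt n\,\lambda_i$;
\item $\lambda_i\xi_i^*\in K_P$ and $\lambda_i\|\xi_i^*\|^2\le2\sqrt n\,B$;
\item $|\Omega_{ij}|\le\sqrt n\,\min\{\lambda_i,\lambda_j\}$;
\item $\nu\big[\,|P_i-\sum_j\Omega_{ij}X_j|\,\big]\le c\,(\D(\nu)+\varepsilon)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $K_X:=\{\nu[\phi X]:|\phi|\le1\}+\varepsilon\B$. The sets $K_X$ and $K_P$ are convex and
symmetric, and they are compact by weak$^*$ compactness of the unit ball of
$L^\infty(\nu)$. Their support functions are
\[
h_X(\zeta)=\nu[|\ip\zeta X|]+\varepsilon\|\zeta\|,\qquad h_P(\zeta)=\nu[|\ip\zeta P|].
\]
By \eqref{bern} we have $h_P\le2Bh_X$.

Theorem~\ref{john} gives an invertible matrix $M$ with
$M\B\subseteq K_X\subseteq\sqrt n\,M\B$. Apply it again to $M^{\top}K_P$. The resulting
ellipsoid has orthonormal axes $e_1,\dots,e_n$ and semiaxes
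$\lambda_1\ge\dots\ge\lambda_n\ge0$. Put $\xi_i:=Me_i$ and $\xi_i^*:=M^{-\top}e_i$. Then
\[
\xi_i\in K_X,\qquad h_X(\xi_i^*)\le\sqrt n,\qquad
\lambda_i\xi_i^*\in K_P,\qquad h_P(\xi_i)\le\sqrt n\,\lambda_i .
\]
In particular $\lambda_i\|\xi_i^*\|^2\le h_P(\xi_i^*)\le2B\sqrt n$. This proves (i) and (ii).

Write $\xi_i=\nu[\phi_iX]+\varepsilon u_i$ with $|\phi_i|\le1$ and $u_i\in\B$. Set
$b_i:=\nu[\phi_iP]$ and $b_{ij}:=\ip{b_i}{\xi_j}=\nu[\phi_iP_j]$. Then $\|b_i\|\le2$,
$|b_{ij}|\le\sqrt n\,\lambda_j$ and $\ip{b_i}X=\sum_jb_{ij}X_j$. Multiply the expression
inside the absolute value in \eqref{cross} by $\phi_i(z')$ and integrate in $z'$. Since
$\|P\|\le2$, we obtain
\begin{equation}\label{regress}
\nu\big[\,|P_i+\ip{b_i}X|\,\big]\le8\D(\nu)+2\varepsilon .
\end{equation}
Testing $P_i+\ip{b_i}X$ against $\phi_j$ now gives
$|b_{ji}+b_{ij}|\le8\D(\nu)+4\varepsilon$. Define $\Omega_{ii}:=0$, and for $i<j$ define
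$\Omega_{ij}:=-b_{ij}$ and $\Omega_{ji}:=b_{ij}$. Then (iii) holds, and
$|\Omega_{ij}+b_{ij}|\le8\D(\nu)+4\varepsilon$ for all $i,j$. Together with \eqref{regress}
and (i), this proves (iv).
\end{proof}

\begin{lemma}[Local field]\label{lem:local}
There are a number $\theta\in(0,\frac12]$, depending only on $n$, and a $cB$-Lipschitz mapping
$\Gamma:\R^n\to\R^n$ with the following property. Let $\nu'$ be a probability measure with
$e^{-8}\nu\le\nu'\le e^8\nu$, let $y\in\R^n$, and put
\[
v:=\nu'[p]+\Gamma(y-\nu'[m]),\qquad g(z):=\ip{v-p(z)}{y-m(z)} .
\]
Then $v\in\clco p(Z)$ and
\begin{equation}\label{local}
\nu'\big[g+\theta|g|\big]\le2\nu'[\sigma]+\varepsilon .
\end{equation}
\end{lemma}

\begin{proof}
\textbf{Step 1: definition of $\Gamma$.}
Let $b_0:=e^{-8}/(3n)$ and $a_0:=b_0/(4n^{3/2})$. Let $\vartheta:\R\to[-1,1]$ be the odd
continuous function that vanishes on $[0,a_0]$, is affine on $[a_0,2a_0]$ and equals $1$ on
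$[2a_0,\infty)$. For $q\in\R^n$ put $q_i:=\ip{\xi_i^*}q$ and
$\bar q_i:=\proj_{[-2a_0,2a_0]}(q_i)$, and define
\[
\Gamma(q):=\sum_i\Big(\sum_j\Omega_{ij}\bar q_j-b_0\lambda_i\vartheta(q_i)\Big)\xi_i^* .
\]
By Lemma~\ref{lem:korn}(ii) and (iii), we have $\lambda_i\|\xi_i^*\|^2\le cB$ and
\[
|\Omega_{ij}|\,\|\xi_i^*\|\,\|\xi_j^*\|
\le\sqrt{n\lambda_i\lambda_j}\,\|\xi_i^*\|\,\|\xi_j^*\|\le cB .
\]
So $\Gamma$ is $cB$-Lipschitz. Moreover,
\begin{equation}\label{rot}
\Big|\sum_j\Omega_{ij}\bar q_j\Big|\le\tfrac12b_0\lambda_i .
\end{equation}

\textbf{Step 2: location of $v$.}
By \eqref{rot}, $\Gamma(q)=\sum_it_i\lambda_i\xi_i^*$ with $|t_i|\le\frac32b_0$. Since
$\lambda_i\xi_i^*\in K_P$, we can write $\Gamma(q)=\nu[\phi P]=\nu[(\phi-\nu[\phi])p]$ with
$|\phi|\le\frac12e^{-8}$. Thus $v$ is the mean of $p$ for the probability measure
$\nu'+(\phi-\nu[\phi])\nu$, and $v\in\clco p(Z)$.

\textbf{Step 3: proof of \eqref{local}.}
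Let $q:=y-\nu'[m]$ and $Q:=\sum_i\lambda_i\vartheta(q_i)q_i\ge0$. The definition of
$\vartheta$ gives
\begin{equation}\label{Q}
\sum_i\lambda_i|q_i-\bar q_i|\le Q,\qquad \sum_i\lambda_i|\vartheta(q_i)|\le Q/a_0 .
\end{equation}
By skew-symmetry,
$\ip{\Gamma(q)}q=\sum_i(q_i-\bar q_i)\sum_j\Omega_{ij}\bar q_j-b_0Q$. Hence \eqref{rot} and
\eqref{Q} yield
\begin{equation}\label{restore}
-\tfrac32b_0Q\le\ip{\Gamma(q)}q\le-\tfrac12b_0Q .
\end{equation}
Let $X':=m-\nu'[m]$ and $P':=p-\nu'[p]$, with coordinates $X_i':=\ip{\xi_i^*}{X'}$ and
$P_i':=\ip{\xi_i}{P'}$. Then
\[
g=\ip{\Gamma(q)}q+\ip{P'}{X'}-Y,\qquad Y:=\ip{\Gamma(q)}{X'}+\ip{P'}q,\qquad\nu'[Y]=0 .
\]
Using skew-symmetry again, we have
\[
Y=\sum_i\bar q_i\Big(P_i'-\sum_j\Omega_{ij}X_j'\Big)+\sum_i(q_i-\bar q_i)P_i'
-b_0\sum_i\lambda_i\vartheta(q_i)X_i' .
\]
Every bounded Borel function $\phi$ satisfies
$\nu'[\,|\phi-\nu'[\phi]|\,]\le2e^8\nu[|\phi|]$. Also $\D(\nu)\le e^{16}\D(\nu')$, because
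$D\ge0$. Therefore Lemma~\ref{lem:korn}(i), (iv) and \eqref{Q} give
$\nu'[|Y|]\le c\,(\D(\nu')+\varepsilon+Q)$. Combining this with \eqref{restore} and with
\eqref{diag} for $\nu'$, we find
\[
\nu'[g]\le-\tfrac12b_0Q-\D(\nu')+\nu'[\sigma],\qquad
\nu'[|g|]\le c\,\big(Q+\D(\nu')+\nu'[\sigma]+\varepsilon\big).
\]
With this last constant $c$, the choice $\theta:=\min\{\frac12,b_0/(2c)\}$ proves
\eqref{local}.
\end{proof}

\subsection{Construction of a Lipschitz Continuous Selection}\label{sec:constr}

In this subsection and the next, we assume \eqref{H1} and \eqref{H2} with $\beta=1$, and we
fix an integer $k\ge2$. Constants $c$ do not depend on $k$ or $\omega$.

We first smooth the trajectories in time, which suppresses fast rotations of small radius.
Let $w$ be the $k$-fold convolution of the uniform probability density on $[0,1/k]$. It is a
Lipschitz probability density on $\R$, supported in $[0,1]$. For $z\in C$ define
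\[
m(z):=\int w(s)S_sz\,ds,\qquad p(z):=\int w(s)\frac{d}{ds}S_sz\,ds,\qquad
U(z):=\int w(s)\|S_sz-m(z)\|^2ds .
\]
Then $m(z)\in C\cap\B(z,1)$, $\|p\|\le1$ and $0\le U\le1$. The functions $t\mapsto m(S_tz)$ and
$t\mapsto U(S_tz)$ are of class $C^1$. Their derivatives at $t=0$ are $p(z)$ and
\[
\dot U(z):=2\int w(s)\Big\langle\frac{d}{ds}S_sz,\,S_sz-m(z)\Big\rangle ds\in[-2,2].
\]
Integration by parts shows that $p$ and $\dot U$ are continuous on $C$. Put
$\delta:=2\omega U-\dot U$. The first part of the next lemma is a form of the transportation
formula for enlargements of monotone operators \cite{BSS}.

\begin{lemma}[Time averages]\label{lem:time}
\begin{enumerate}[(i)]
\item One has $0\le\delta\le2(1+\omega)$ and, for all $z,z'\in C$,
\[
\ip{p(z)-p(z')}{m(z)-m(z')}\le\omega\|m(z)-m(z')\|^2+\tfrac12\big(\delta(z)+\delta(z')\big).
\]
\item If $u:[0,\infty)\to\R$ is $1$-Lipschitz and $H(t):=\int w(s)u(t+s)\,ds$, then
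\[
|H'(0)|\le30k^2\Big(\max_{[0,1]}|H|+e^{-k}\Big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have
\[
\|m(z)-m(z')\|^2+U(z)+U(z')=\iint w(s)w(s')\|S_sz-S_{s'}z'\|^2\,ds\,ds' .
\]
By \eqref{H1}, replacing $(z,z')$ with $(S_tz,S_tz')$ multiplies the right side by at most
$e^{2\omega t}$. Differentiation at $t=0$ gives the displayed inequality. Taking $z=z'$ shows
that $\delta\ge0$. The upper bound follows from $U\le1$ and $|\dot U|\le2$.

(ii) The derivative $H^{(k)}$ equals $k^k$ times the $k$-th forward difference of $u$ with
step $1/k$. It is therefore $(2k)^k$-Lipschitz. For $0\le t\le1/15$, the function $H$ differs
from its Taylor polynomial of degree $k$ at $0$ by at most
$(2k)^kt^{k+1}/(k+1)!\le(2et)^k\le e^{-k}$. Apply Theorem~\ref{markov} to this polynomial with
$t_0=1/15$.
\end{proof}

Next we introduce the almost invariant measure. Let $\mathcal N$ be a maximal subset of $C$
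whose points are at mutual distance at least $1$. If $\E\ne\varnothing$, we choose
$\mathcal N$ to contain a maximal such subset of $\E$. Each point of $C$ is within distance $1$
of $\mathcal N$, and a ball of radius $r$ contains at most $(2r+1)^n$ points of $\mathcal N$.
With $\gamma:=e^{-k}$, define a measure $\pi$ on $C$ by
\[
\pi[\phi]:=\sum_{a\in\mathcal N}\int_0^\infty\gamma e^{-\gamma t}\phi(S_ta)\,dt .
\]
For every Borel function $\phi\ge0$ and every $t\ge0$,
\begin{equation}\label{subinv}
\pi[\phi\circ S_t]\le e^{\gamma t}\,\pi[\phi].
\end{equation}
Since trajectories have speed at most $1$, we have, for $y\in C$ and $r>0$,
\begin{equation}\label{mass}
\pi(\B(y,2))\ge\tfrac12e^{-k},\qquad
\pi(\B(y,r))\le\int_0^\infty\gamma e^{-\gamma t}(2r+2t+1)^n\,dt\le c\,e^{nk}(1+r)^n .
\end{equation}
We localize $\pi$ near $y\in C$ by setting
\[
\varrho_y(z):=\sqrt{1+\|y-m(z)\|^2},\qquad J_y:=e^{-\varrho_y-2U},\qquad
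I(y):=\pi[J_y],\qquad\mu_y:=\frac{J_y}{I(y)}\,\pi .
\]
Since $\big|\varrho_y(z)-\|z-y\|\big|\le2$, the bounds \eqref{mass} imply
\begin{equation}\label{Ibound}
|\log I(y)|\le ck\qquad\text{and}\qquad\int e^{3\|z-y\|/4}\,d\mu_y(z)\le c\,e^{(n+1)k}.
\end{equation}
We can therefore fix $R:=c_0k$, with $c_0\ge1$ depending only on $n$, such that
\begin{equation}\label{tail}
\int_{\|z-y\|>R}e^{\|z-y\|/2}\,d\mu_y(z)\le e^{-2k}\qquad\text{for all }y\in C.
\end{equation}

\begin{proposition}[The selection]\label{prop:field}
There is a $ck^3$-Lipschitz mapping $v:C\to\B$ such that, for every $y\in C$,
\begin{equation}\label{sel}
v(y)\in\clco\,(f-A)\big(C\cap\B(y,R+5)\big),
\end{equation}
and the function $G_y:=\ip{v(y)-p}{y-m}/\varrho_y$ satisfies
\begin{equation}\label{key}
\mu_y\big[G_y+\theta|G_y|\big]\le\mu_y[\delta]+c\,(\omega k+e^{-k}).
\end{equation}
\end{proposition}

\begin{proof}
\textbf{Step 1: local measures.}
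Fix $a\in\mathcal N$ and let $Z_a:=C\cap\B(a,R+2)$. For $y\in C\cap\B(a,2)$ we have
$C\cap\B(y,R)\subseteq Z_a\subseteq\B(y,R+4)$. Define a probability measure on $Z_a$ by
\[
\nu_y:=\frac{\mathbf 1_{Z_a}}{n_y\,\varrho_y}\,\mu_y,\qquad
n_y:=\int_{Z_a}\frac{d\mu_y}{\varrho_y}\in\Big[\frac1{2(R+2)},\,1\Big].
\]
The function $\log(J_y/\varrho_y)$ is $2$-Lipschitz in $y$. Hence
\begin{equation}\label{compare}
\nu_y\le e^{4\|y-y'\|}\nu_{y'}\qquad\text{for }y,y'\in C\cap\B(a,2).
\end{equation}
In particular $e^{-8}\nu_a\le\nu_y\le e^8\nu_a$.

\textbf{Step 2: verification of \eqref{mono} and \eqref{bern} for $Z=Z_a$ and $\nu=\nu_a$.}
By Lemma~\ref{lem:time}(i), condition \eqref{mono} holds with
$\sigma:=\frac12\delta+2\omega\|m-a\|^2$.

Let $\tilde\nu:=\mu_a/(n_a\varrho_a)$. This is a measure on $C$ whose restriction to $Z_a$ is
$\nu$. For $t\in[0,1]$ we have $\|m(S_tz)-m(z)\|\le1$ and $|U(S_tz)-U(z)|\le1$. So the density
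of $\tilde\nu$ with respect to $\pi$ at $z$ is at most $e^4$ times its value at $S_tz$. By
\eqref{subinv}, it follows that $\tilde\nu[\phi\circ S_t]\le e^5\tilde\nu[\phi]$ for all
$\phi\ge0$.

For a unit vector $\zeta$, put
\[
H(t):=\int\sgn\ip\zeta{p(z)}\;\ip\zeta{m(S_tz)-\nu[m]}\,d\nu(z).
\]
This function has the form required in Lemma~\ref{lem:time}(ii), and
$H'(0)=\nu[|\ip\zeta p|]$. Outside $Z_a$ we have $\varrho_a\ge R+1$, and so
$\|m-\nu[m]\|\le\varrho_a+R+3\le3\varrho_a$. Using \eqref{tail}, we obtain for $t\in[0,1]$
\[
|H(t)|\le e^5\,\tilde\nu\big[|\ip\zeta{m-\nu[m]}|\big]
\le e^5\Big(\nu\big[|\ip\zeta{m-\nu[m]}|\big]+6(R+2)e^{-2k}\Big).
\]
Lemma~\ref{lem:time}(ii) now gives \eqref{bern} with $B=ck^2$ and $\varepsilon=e^{-k}$.

\textbf{Step 3: local fields.}
Let $\Gamma$ be given by Lemma~\ref{lem:local}, and set
\[
v_a(y):=\nu_y[p]+\Gamma(y-\nu_y[m]),\qquad y\in C\cap\B(a,2).
\]
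On $Z_a$ we have $\|p\|\le1$ and $\|m-a\|\le R+3$. By \eqref{compare}, the mappings
$y\mapsto\nu_y[p]$ and $y\mapsto\nu_y[m]$ are therefore Lipschitz with constants $c$ and $ck$.
Hence $v_a$ is $ck^3$-Lipschitz. Since $v_a(y)\in\clco p(Z_a)$, the definition of $p$ shows
that $v_a(y)$ lies in $\B$ and satisfies \eqref{sel}.

We check \eqref{key} with $v_a(y)$ in place of $v(y)$. On $Z_a$ we have
$\|m-a\|^2\le5\varrho_y^2$ and $1\le\varrho_y\le R+6$. Multiply \eqref{local}, for
$\nu'=\nu_y$, by $n_y$. This gives
\[
\int_{Z_a}\big(G_y+\theta|G_y|\big)\,d\mu_y\le\int_{Z_a}\frac{2\sigma}{\varrho_y}\,d\mu_y+e^{-k}
\le\mu_y[\delta]+20\,\omega(R+6)+e^{-k}.
\]
Since $|G_y|\le2$, the integral outside $Z_a$ is at most $3e^{-2k}$ by \eqref{tail}.

\textbf{Step 4: patching.}
For $y\in C$ let
\[
\chi_a(y):=\frac{(2-\|y-a\|)_+}{\sum_{a'\in\mathcal N}(2-\|y-a'\|)_+},\qquad
v(y):=\sum_{a\in\mathcal N}\chi_a(y)v_a(y).
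\]
The denominator is at least $1$ and has at most $5^n$ nonzero terms. So the functions $\chi_a$
are $c$-Lipschitz, and $v$ is $ck^3$-Lipschitz. For fixed $y$, each of the conditions
$v(y)\in\B$, \eqref{sel} and \eqref{key} is convex in the vector $v(y)$. They therefore pass
from the vectors $v_a(y)$ to $v(y)$.
\end{proof}

\subsection{Lyapunov Analysis}

Let $V:C\to[0,1]$ and $W:C\to[0,1]$ be Borel functions. Assume that, for every $z\in C$, the
function $t\mapsto V(S_tz)$ is $1$-Lipschitz and has right derivative $-W(z)$ at $t=0$. Thus
$(V,W)$ is a Lyapunov pair for \eqref{DI}. For Theorem~\ref{thm:main} we only need $V=W=0$.

Put $\kappa:=\theta/(2R+2)$. We measure the distance between $y,x\in C$ by the soft minimum
\[
\Psi(y,x):=-\log\int J_y(z)\,e^{-\kappa(\|z-x\|+V(z))}\,d\pi(z).
\]
This function is Lipschitz on $C\times C$. For fixed $(y,x)$, write
\[
\tau(z):=\exp\big(-\kappa(\|z-x\|-\|y-x\|+V(z))\big).
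\]
On $\B(y,R)$ we have $|\log\tau|\le\theta/2$, and so $|\tau-1|\le\theta$. Everywhere we have
$\tau(z)\le e^{\|z-y\|/4}$. By \eqref{tail}, every bounded Borel function $\phi$ satisfies
\begin{equation}\label{tilt}
\mu_y[\tau\phi]\le\mu_y\big[\phi+\theta|\phi|\big]+e^{-2k}\sup|\phi| .
\end{equation}
This is the reason for the term $\theta|G_y|$ in \eqref{key}: it makes one field $v$ work for
all $x$. Taking $\phi=\pm1$ gives $\frac14\le\mu_y[\tau]\le2$. Since
$\Psi(y,x)=\kappa\|y-x\|-\log I(y)-\log\mu_y[\tau]$, we deduce from \eqref{Ibound} that
\begin{equation}\label{equiv}
\big|\Psi(y,x)-\kappa\|y-x\|\big|\le ck .
\end{equation}

\begin{proposition}[Decrease estimate]\label{prop:lyap}
Let $v$ be given by Proposition~\ref{prop:field}, and let $x(t)=S_tx_0$. Let $y(\cdot)$ be a
Lipschitz curve in $C$ that satisfies $\dot y\in v(y)-u-N_C(y)$ almost everywhere on an
interval, for some function $u=u(t)$. Then, almost everywhere on that interval,
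\begin{equation}\label{decrease}
\frac d{dt}\Psi(y,x)\le\omega\Psi(y,x)+c\,(\omega k+e^{-k})
-\frac1{\mu_y[\tau]}\,\mu_y\Big[\tau\Big(\frac{\ip u{y-m}}{\varrho_y}+\kappa W\Big)\Big].
\end{equation}
\end{proposition}

\begin{proof}
Fix a time $t$ at which the inclusion holds and both $y(\cdot)$ and
$\Psi(y(\cdot),x(\cdot))$ are differentiable. For small $h\ge0$, \eqref{subinv} and
\eqref{H1} give
\[
e^{-\Psi(y(t+h),\,x(t+h))}\ge e^{-\gamma h}\int e^{-\Theta_h(z)}\,d\pi(z),
\]
where
\[
\Theta_h(z):=\varrho_{y(t+h)}(S_hz)+2U(S_hz)+\kappa e^{\omega h}\|z-x(t)\|+\kappa V(S_hz).
\]
Equality holds at $h=0$. The difference quotients of $e^{-\Theta_h(z)}$ are bounded by a
multiple of $(1+\|z\|)e^{-\|z\|}$, which is $\pi$-integrable by \eqref{mass}. Comparing right
derivatives at $h=0$, we obtain
\[
\frac d{dt}\Psi\le\gamma+\frac1{\mu_y[\tau]}\,
\mu_y\Big[\tau\Big(\frac{\ip{\dot y-p}{y-m}}{\varrho_y}+2\dot U
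+\kappa\omega\|\cdot-x\|-\kappa W\Big)\Big].
\]
Since $m(z)\in C$, we have $\ip\eta{y-m}\ge0$ for all $\eta\in N_C(y)$. Hence
\[
\frac{\ip{\dot y-p}{y-m}}{\varrho_y}+2\dot U\le G_y-2\delta+4\omega-\frac{\ip u{y-m}}{\varrho_y}.
\]
Apply \eqref{tilt} to $G_y$ and to $-2\delta$ separately. By \eqref{key},
Lemma~\ref{lem:time}(i) and $\theta\le\frac12$,
\[
\mu_y[\tau(G_y-2\delta)]\le\mu_y[\delta]-2(1-\theta)\mu_y[\delta]+c\,(\omega k+e^{-k})
\le c\,(\omega k+e^{-k}).
\]
Finally, \eqref{tail} gives $\mu_y[\tau\|\cdot-y\|]\le cR$. With \eqref{equiv}, this yields
\[
\frac{\kappa\omega\,\mu_y[\tau\|\cdot-x\|]}{\mu_y[\tau]}\le\kappa\omega\|y-x\|+c\,\omega
\le\omega\Psi+c\,\omega k .
\]
Adding these estimates and using $\mu_y[\tau]\ge\frac14$ proves \eqref{decrease}.
\end{proof}

\section{Proofs of the Main Results}\label{sec:proofs}

Both theorems use the following change of units. Given $h>0$, measure time in units of $h$ and
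length in units of $\beta h$. The data become $\beta^{-1}f(\beta h\,\cdot)$ and
$\beta^{-1}A(\beta h\,\cdot)$, and the pair $(\omega,\beta)$ becomes $(\omega h,1)$. A field
with Lipschitz constant $L'$ in the new units has Lipschitz constant $L'/h$ in the original
ones.

\subsection{Proof of Theorem~\ref{thm:main}}

Suppose first that $\beta=1$, and let $v$ be the field of Proposition~\ref{prop:field}. Its
Lipschitz constant is at most $c_1k^3$, where $c_1\ge1$ depends only on $n$. Apply
Proposition~\ref{prop:lyap} with $V=W=0$ and $u=0$. We get
\[
\frac d{dt}\Psi\le\omega(\Psi+ck)+c\,e^{-k}.
\]
By \eqref{equiv}, $\Psi(x_0,x_0)\le ck$. Gronwall's lemma gives
$\Psi(y(t),x(t))\le ck\,e^{\omega t}$ for $0\le t\le e^k$. Since $1/\kappa\le ck$, a second use
of \eqref{equiv} yields
\begin{equation}\label{norm}
\|y(t)-S_tx_0\|\le ck^2e^{\omega t}\qquad(0\le t\le e^k).
\end{equation}

In general, take $k:=\lceil\Lambda\rceil+1\le3\Lambda$ and $h:=c_1k^3/L$, and apply the above in
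the new units. In the original units the field is $L$-Lipschitz and bounded by $\beta$. The
radius in \eqref{sel} becomes $\beta h(R+5)\le c\beta\Lambda^4/L$. The bound in \eqref{norm}
becomes $c\beta hk^2e^{\omega t}\le c\beta\Lambda^5e^{\omega t}/L$. It holds up to time
$he^k\ge e^\Lambda/L\ge T$. \qed

\subsection{Proof of Theorem~\ref{thm:pas}}

Let $T_0:=e^\Lambda$ and $k:=\lceil c_2\Lambda\rceil$, where $c_2\ge2(n+1)$. Then
$T_0^{n+1}\le e^{k/2}$. Below, ``for large $k$'' means for $k$ above a threshold that depends
only on $n$. Since $\Lambda\ge1$, this is ensured by the choice of $c_2$.

We change units with $h:=c_3k^3/L$, where $c_3\ge1$ is the constant found in Step~2. In the new
units $\beta=1$. Write $d:=\mathbf d(\cdot;\E)$. Because $h\ge1/L$, condition \eqref{settle}
implies $d(S_tz)\le1$ for all $z\in C$ and $t\ge T_0$. Define
\[
O:=\{z\in C:d(z)>1\},\qquad V(z):=\frac1{T_0}\inf\{t\ge0:d(S_tz)\le1\},\qquad
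W:=\frac1{T_0}\mathbf 1_O .
\]
The function $V$ is lower semicontinuous, takes values in $[0,1]$, is positive exactly on $O$,
and satisfies $V(S_tz)=(V(z)-t/T_0)_+$. So Proposition~\ref{prop:lyap} applies to $(V,W)$. We
also put
\[
\ell(y):=\mu_y(O),\qquad\ell_0:=\frac1{16(R+2)},\qquad
\mathbf n(y):=\frac{y-\proj_\E(y)}{\max\{1,d(y)\}} .
\]
The mapping $\mathbf n=\proj_\B\circ(\mathrm{Id}-\proj_\E)$ is $1$-Lipschitz. The function $\ell$
is $2$-Lipschitz, because $\ell\le1$ and $\ell(y')\ge e^{-2\|y-y'\|}\ell(y)$. For large $k$ we
have $e^{-2k}\le\ell_0/4$.

\textbf{Step 1: two properties of $\ell$.}
We claim that, for large $k$ and all $x,y\in C$,
\begin{align}
d(y)\le3\quad&\Longrightarrow\quad\ell(y)\le\ell_0/2,\label{near}\\
d(y)\ge2\ \text{ and }\ \ell(y)\le\ell_0\quad&\Longrightarrow\quad
\mu_y\big[\tau\,\ip{\mathbf n(y)}{y-m}/\varrho_y\big]\ge2\ell_0 .\label{far}
\end{align}
Suppose that $d(y)\le3$. Some $a\in\mathcal N\cap\E$ lies in $\B(y,4)$, and $\pi(\{a\})\ge1$.
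Hence $I(y)\ge e^{-5}$. No trajectory is in $O$ after time $T_0$, so
$\pi(O\cap\B(y,r))\le\gamma T_0(2r+2T_0+1)^n$. It follows that
$\ell(y)\le c\gamma T_0^{n+1}\le c\,e^{-k/2}$. This proves \eqref{near}.

For \eqref{far}, note that $d$ is convex and nonincreasing along solutions, so that
$d(m(z))\le d(z)$. Since $\mathbf n(y)=\nabla d(y)$, we get
\[
\ip{\mathbf n(y)}{y-m(z)}\ge d(y)-d(m(z))\ge1\qquad\text{for }z\in C\setminus O.
\]
On $\B(y,R)$ we have $\frac12\le\tau\le\frac32$ and $\varrho_y\le R+2$. The set
$\B(y,R)\setminus O$ has $\mu_y$-measure at least $\frac12$, so it contributes at least
$4\ell_0$ to the integral in \eqref{far}. The set $\B(y,R)\cap O$ contributes at least
$-\frac32\ell_0$. By \eqref{tail}, the rest contributes at least $-e^{-2k}$. This proves
\eqref{far}.

\textbf{Step 2: the modified field.}
Let $\chi(s):=\min\{1,(2-s)_+\}$. With $v$ from Proposition~\ref{prop:field}, define
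\[
\hat v(y):=\big(1-\chi(d(y))\big)v(y)-2\,\chi\big(2\ell(y)/\ell_0\big)\,\mathbf n(y).
\]
Then $\|\hat v\|\le3$, and $\hat v$ is $c_3k^3$-Lipschitz for some $c_3\ge1$ that depends only on
$n$. In the original units it is $L$-Lipschitz. Let $y(\cdot)$ solve \eqref{RI} for the field
$\hat v$, let $x(t):=S_tx_0$, and let $t_1:=\inf\{t\ge0:d(y(t))\le2\}$.

\textbf{Step 3: the motion before $t_1$.}
On $[0,t_1)$, inequality \eqref{decrease} holds with $\omega=0$ and
$u=2\chi(2\ell(y)/\ell_0)\mathbf n(y)$. Consider the quantity subtracted in \eqref{decrease}.
Its part containing $W$ is nonnegative. So is its part containing $u$, by \eqref{far}, since
$u=0$ when $\ell(y)\ge\ell_0$. Recall also that $\mu_y[\tau]\le2$.

\emph{Case 1: $\ell(y)\le\ell_0/2$.} Then $u=2\mathbf n(y)$, and by \eqref{far} the part
containing $u$ is at least $2\ell_0$.

\emph{Case 2: $\ell(y)>\ell_0/2$.} Then
$\mu_y[\tau\mathbf 1_O]\ge\frac12(\ell(y)-e^{-2k})\ge\ell_0/8$. So the part containing $W$ is at
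least $\kappa\ell_0/(16T_0)$.

In both cases,
\[
\frac d{dt}\Psi\le c\,e^{-k}-\frac{e^{-k/2}}{c\,k^2},
\]
and the right side is a negative constant for large $k$. By \eqref{equiv}, $\Psi$ is bounded
below and $\Psi(x_0,x_0)\le ck$. Hence $t_1<\infty$, and $\|y(t)-x(t)\|\le ck^2$ on $[0,t_1]$.

\textbf{Step 4: the motion after $t_1$.}
By \eqref{near}, $\hat v=(1-\chi(d))v-2\mathbf n$ on $\{d\le3\}$. Since $\E\subseteq C$, we have
$\ip\eta{\mathbf n(y)}\ge0$ for $\eta\in N_C(y)$. So $\frac d{dt}d(y(t))\le-1$ for almost every
$t$ with $1\le d(y(t))\le3$. The solution therefore reaches $\{d\le1\}$ by time $t_1+1$, moving
at speed at most $3$. On that set, $\hat v(y)=-2(y-\proj_\E(y))$. By uniqueness, the solution then
converges to its projection onto $\E$ along a segment. Its total length after $t_1$ is at most
$4$.

Thus every solution converges to a point of $\E$. Since $\hat v=0$ on $\E$, the equilibrium set
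is exactly $\E$. If $\bar x\in\E$ and $\|x_0-\bar x\|\le1$, then the solution stays on the segment
$[x_0,\proj_\E(x_0)]$, which lies in $\B(\bar x,\|x_0-\bar x\|)$. So $\bar x$ is Lyapunov stable,
and (i) is proved.

Finally, let $\bar y:=\proj_\E(y(t_1))$. For $t\ge t_1$ we have $\|y(t)-\bar y\|\le6$ and
$\|x(t)-\bar y\|\le\|x(t_1)-\bar y\|\le ck^2$. Hence $\|y(t)-x(t)\|\le ck^2$ for all $t\ge0$. In
the original units this bound is $c\beta hk^2\le c\beta\Lambda^5/L$, which proves (ii). \qed

\subsection{Proof of Proposition~\ref{prop:lower}}

Take $x_0:=(\beta/L,0,\dots,0)$. Then $S_tx_0=0$ for $t\ge1/L$. Let $\epsilon$ be the maximal
error on $[0,2/L]$. Both $y(\cdot)$ and $y(\cdot+1/L)$ solve $\dot y=v(y)$. Gronwall's lemma,
applied backward in time, gives
\[
2\epsilon\ge\|y(2/L)-y(1/L)\|\ge e^{-1}\|y(1/L)-y(0)\|\ge e^{-1}(\beta/L-\epsilon).
\]
Hence $\epsilon\ge\beta/((2e+1)L)\ge\beta/(7L)$. \qed

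\section{Applications}\label{sec:appl}

We compare the theorems with the standard regularizations. The first two examples show that the
square-root rate of the latter is not an artifact of the usual proofs. The third concerns
equilibria.

\begin{example}[The Steiner selection has order one half]\label{ex:steiner}
Let $f=0$, and let $A$ be bounded, so that $C=\R^n$ and $A=\clco A_0$. The usual Lipschitz outer
approximation at scale $r$ (see \cite{AC,Smirnov}) is
\[
F_r(y):=\sum_i\chi_i(y)K_i,\qquad K_i:=\clco A(\B(a_i,2r)),
\]
where $(\chi_i)$ is a locally finite Lipschitz partition of unity and $\chi_i$ is supported in
$\B(a_i,r)$. The Steiner point $\mathrm{st}(K)$ is the average, over directions $\zeta\in\B$, of
the maximizer of $\ip\zeta\cdot$ on $K$. It is Minkowski linear, so the Steiner selection of $F_r$
is $\psi_r=\sum_i\chi_i\,\mathrm{st}(K_i)$. For standard partitions its Lipschitz constant is
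$O(1/r)$.

Let $0<r\le T$ and $\sqrt{r/T}\le\alpha\le1$. On $\R^2$ take $A:=\partial\varphi$, where
\[
\varphi(y):=\max_{|s|\le1}\big(sy_2-\tfrac\alpha2s^2y_1\big).
\]
The values of $A$ lie in $2\B$. For $y_1>0$ we have $A(y)=\{(-\frac\alpha2s^2,s)\}$ with
$s=\sat(y_2/(\alpha y_1))$. In particular, the points $(y_1,0)$ with $y_1>0$ are equilibria. Put
$\rho:=(r^2T/\alpha)^{1/3}$, so that $\rho\ge r/\alpha\ge r$.

Suppose that $4\rho\le y_1\le5\rho$ and $\chi_i(y)>0$. Then $\B(a_i,2r)$ lies in the open right
half-plane, and $K_i$ is the convex hull of an arc of the parabola
$s\mapsto(-\frac\alpha2s^2,s)$. This ball contains a point $z$ with $z_1\le6\rho$ and
$|z_2|\ge2r$. So the largest value of $|s|$ on the arc is at least $r/(3\alpha\rho)$. The
corresponding endpoint is the maximizer for a whole quadrant of directions, and the first
coordinate is nonpositive on all of $K_i$. Therefore the first coordinate of $\mathrm{st}(K_i)$ is
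at most
\[
-\frac14\cdot\frac\alpha2\Big(\frac r{3\alpha\rho}\Big)^2=-\frac{\rho}{72\,T}.
\]
Consequently, the solution of $\dot y=-\psi_r(y)$ that starts at the equilibrium $(4\rho,0)$ moves
by at least $\rho/72$ within time $T$, whatever the partition. For the fixed operator with
$\alpha=1$, the error is at least $r^{2/3}T^{1/3}/72$. For $\alpha=\sqrt{r/T}$ it is at least
$\sqrt{rT}/72$.

On the other hand, $F_r(y)\supseteq\clco A(\B(y,r))$. For fixed $T$ and small $r$, choose $L$ of
order $r^{-1}\log^4(1/r)$ so that the radius in Theorem~\ref{thm:main}(i) is at most $r$. Then
\emph{the same mapping $F_r$} has an $L$-Lipschitz selection with error $O(r\log(1/r))$, uniformly
in $\alpha$.
\end{example}

\begin{example}[The Yosida approximation has order one half]
We recall the standard rotation example. Identify $\R^2$ with $\mathbb C$, let $0<\lambda\le T$
and $\rho:=\sqrt{\lambda T}$, and take $f=0$ and $A(x):=\mathrm ix/\rho+N_{\rho\B}(x)$. Then
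$\beta=1$, and solutions have constant norm. On $\rho\B$ the Yosida approximation
$A_\lambda=\lambda^{-1}(\mathrm{Id}-(\mathrm{Id}+\lambda A)^{-1})$ is multiplication by
$\mathrm i/(\rho+\mathrm i\lambda)$. The real part of this number is
$\lambda/(\rho^2+\lambda^2)\ge1/(2T)$. So if $\|x_0\|=\rho$, the error at time $T$ is at least
$(1-e^{-1/2})\sqrt{\lambda T}$. One can add a third coordinate governed by $\partial|\cdot|$ to
make the Lipschitz constant of $A_\lambda$ on $C$ exactly $1/\lambda$.
\end{example}

\begin{example}[Oscillator with dry friction]
Consider the scalar case of the nonsmooth second-order example of \cite{STD}, with unit
coefficients:
\[
\dot x_1=x_2,\qquad\dot x_2\in-x_1-x_2-\partial|\cdot|(x_2).
\]
Here $\omega=0$ and $\E=[-1,1]\times\{0\}$. The Steiner selection computed in \cite{STD} replaces
$\partial|\cdot|(x_2)$ by $\sat(x_2/r)$. By LaSalle's principle, all solutions of the resulting
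system tend to the origin. This is the familiar creep of regularized friction. The limit from
$x_0=(1,0)$ is thus wrong by $1$, however small $r$ is.

Let $\xi:=x_1-\sat(x_1)$, so that $\mathbf d(x;\E)^2=\xi^2+x_2^2$. For
$s\in\partial|\cdot|(x_2)$, both $x_2(\sat(x_1)+s)$ and $\xi(\sat(x_1)+s)$ are nonnegative. Hence,
almost everywhere along solutions,
\[
\frac d{dt}(\xi^2+x_2^2)\le-2x_2^2,\qquad\frac d{dt}(\xi x_2)\le x_2^2-\xi^2-\xi x_2 .
\]
The positive definite form $\xi^2+\xi x_2+x_2^2$ therefore decays at least like $e^{-t}$. Restrict
the system to the invariant disc $2\B$, as in Remark~\ref{rem:settle}. Then \eqref{settle} holds
with $T=O(\log L)$. Theorem~\ref{thm:pas} gives an $L$-Lipschitz system with the same segment of
equilibria, which is again $\mathbf{PAS}$. Its trajectories and their limits are within
$O(L^{-1}\log^5L)$ of the true ones. The same rate holds whenever $\omega=0$ and \eqref{settle}
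holds with $T$ polynomial in $L$.
\end{example}

\section{Conclusion}\label{sec:concl}

For nonexpansive systems \eqref{DI} in $\R^n$ with speed at most $\beta$, and for $LT\ge2$, the
best worst-case error of an $L$-Lipschitz regularization on $[0,T]$ lies between $\beta/(7L)$ and
$c\beta\log^5(e+LT)/L$. For general Lipschitz $f$ the upper bound gains the factor
$e^{\omega T}$. The Steiner and Yosida regularizations lose a square root against this rate. Under
the settling condition \eqref{settle}, the better rate can be had for all times, together with the
equilibrium set and its pointwise asymptotic stability. We have not tried to optimize the power of
the logarithm. We do not know whether the logarithm can be removed, whether the constant can be
made independent of $n$, or whether $\psi$ can be taken monotone or independent of $f$.

\begin{thebibliography}{99}

\bibitem{AGS} L.~Ambrosio, N.~Gigli, and G.~Savar\'e.
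\emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}.
2nd edition, Birkh\"auser, 2008.

\bibitem{AC} J.-P.~Aubin and A.~Cellina.
\emph{Differential Inclusions}. Springer, 1984.

\bibitem{BS} J.~Bastien and M.~Schatzman.
Numerical precision for differential inclusions with uniqueness.
\emph{ESAIM Math. Model. Numer. Anal.}, 36(3):427--460, 2002.

\bibitem{Brezis} H.~Brezis.
\emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de
Hilbert}. North-Holland, 1973.

\bibitem{BSS} R.~S.~Burachik, C.~A.~Sagastiz\'abal, and B.~F.~Svaiter.
$\varepsilon$-Enlargements of maximal monotone operators: theory and applications.
In \emph{Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods},
pages 25--43. Kluwer, 1999.

\bibitem{CS} T.~H.~Cao and H.~Saoud.
Convergence and stability of a catching-up algorithm for differential inclusions with maximally
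monotone operators. arXiv:2604.10774, 2026.

\bibitem{DL} R.~A.~DeVore and G.~G.~Lorentz.
\emph{Constructive Approximation}. Springer, 1993.

\bibitem{DF} T.~Donchev and E.~Farkhi.
Stability and Euler approximation of one-sided Lipschitz differential inclusions.
\emph{SIAM J. Control Optim.}, 36(2):780--796, 1998.

\bibitem{John} F.~John.
Extremum problems with inequalities as subsidiary conditions.
In \emph{Studies and Essays Presented to R.~Courant on his 60th Birthday}, pages 187--204.
Interscience, 1948.

\bibitem{LS} P.-L.~Lions and B.~Seeger.
Transport equations and flows with one-sided Lipschitz velocity fields.
arXiv:2306.13288, 2023.

\bibitem{NSV} R.~H.~Nochetto, G.~Savar\'e, and C.~Verdi.
A posteriori error estimates for variable time-step discretizations of nonlinear evolution
equations. \emph{Comm. Pure Appl. Math.}, 53(5):525--589, 2000.

\bibitem{RW} R.~T.~Rockafellar and R.~J.-B.~Wets.
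\emph{Variational Analysis}. Springer, 1998.

\bibitem{Rulla} J.~Rulla.
Error analysis for implicit approximations to solutions to Cauchy problems.
\emph{SIAM J. Numer. Anal.}, 33(1):68--87, 1996.

\bibitem{STD} H.~Saoud, M.~Th\'era, and M.~N.~Dao.
Geometric stability analysis for differential inclusions governed by maximally monotone operators.
arXiv:2507.13000, 2025.

\bibitem{SG} A.~Sharifnassab and S.~J.~Golestani.
When do trajectories have bounded sensitivity to cumulative perturbations?
arXiv:1905.11746, 2019.

\bibitem{STG} A.~Sharifnassab, J.~N.~Tsitsiklis, and S.~J.~Golestani.
Sensitivity to cumulative perturbations for a class of piecewise constant hybrid systems.
\emph{IEEE Trans. Automat. Control}, 65, 2020.

\bibitem{Smirnov} G.~V.~Smirnov.
\emph{Introduction to the Theory of Differential Inclusions}.
American Mathematical Society, 2002.

\end{thebibliography}

\end{document}
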